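# Robust trajectory tracking for underactuated mechanical systems by position feedback of minimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many controller states are needed to track a trajectory exponentially from position measurements while rejecting matched disturbances. We consider mechanical systems without dissipation, with a known model and $m$ inputs, and feasible trajectories with bounded state and input. The inertia and input matrices may depend on the position. Controllers may be time-varying, subject to a regularity condition that is uniform in time. Suppose that some full-state controller makes the undisturbed closed loop locally exponentially stable along the trajectory. Then a controller with $m+1$ states does so from positions alone, under every constant matched disturbance below a prescribed bound. Fewer states never suffice. The design preserves any bounded region of exponential convergence of a static state feedback, and its rate up to an arbitrarily small loss. For disturbances generated by a known observable lossless linear exosystem of dimension $s$, the exact number is $s+1$. For constant inertia and input matrices, a Hessian bound and a matrix inequality give a global result. This improves the main theorem of Javanmardi et al. (2023), which uses $2m$ states and requires constant matrices, matching equations, and a convex closed-loop energy.

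**Keywords:** Port-Hamiltonian systems, Trajectory tracking, Underactuated systems, Disturbance rejection, Position feedback, Averaging, Minimal order.

## 1. Introduction

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) is a standard tool for stabilizing underactuated mechanical systems in port-Hamiltonian (pH) form, e.g., Ortega et al. (2002). Constant matched disturbances can be rejected by adding an outer loop, e.g., Donaire et al. (2017).

For trajectory tracking, Yaghmaei and Yazdanpanah (2017) combine IDA-PBC with the contraction theory of Lohmiller and Slotine (1998). Other contraction-based designs include the control contraction metrics of Manchester and Slotine (2017) and the potential-shaping method of Jia et al. (2026). These controllers use the full state.

In applications, velocities are often unmeasured and the input is biased. For fully actuated systems, velocities are replaced by a filter in Berghuis and Nijmeijer (1993) and by an observer in Romero et al. (2015). Wu et al. (2025) combine an $n$-dimensional filter with internal models for regulation, where $n$ is the number of degrees of freedom. Patil (2026) obtains semiglobal exponential tracking for uncertain fully actuated systems with $3n$ controller states. More generally, high-gain observers recover the performance of state feedback, e.g., Atassi and Khalil (1999) and Freidovich and Khalil (2008). They estimate the whole velocity vector, so their order grows with $n$.

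The closest work is Javanmardi et al. (2023). Its main result, Theorem 4, gives exponential tracking for underactuated systems without velocity measurements and under constant matched disturbances. The controller has $2m$ states. The theorem requires constant inertia and input matrices, a solution of the matching equations, a uniformly convex closed-loop energy, and two spectral conditions. The journal article by Javanmardi et al. (2025) also gives sufficient conditions for specific classes of systems.

In comparison with these studies, we characterize when the problem is solvable and find the least controller order. Throughout, the model is known, and controllers are regular in the sense of Definition 2. Unless stated otherwise, the trajectory satisfies Assumption 1, which holds if its state and input are bounded. The contributions are the following:

- One additional scalar state replaces all velocity measurements in any exponential tracker. A given bounded region of convergence is preserved, and the loss of rate is arbitrarily small (Theorem 1).
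- Local exponential tracking from positions, under constant matched disturbances of prescribed size, is possible with $m+1$ states exactly when it is possible with the full state and no disturbance (Theorem 3). An exponentially stable closed loop is impossible with fewer states, for every system and trajectory considered (Theorem 4). Both results extend to harmonic disturbances of known frequencies.
- For constant inertia and input matrices, a Hessian bound and a matrix inequality, if valid everywhere, give a globally contractive design of the same order. The hypotheses of Javanmardi et al. (2023) imply both conditions on their domain (Propositions 1 and 2).
- For constant matrices, one unactuated degree of freedom, and a potential whose Hessian is uniformly continuous along the trajectory, solvability reduces to an explicit excitation condition (Proposition 3).

The construction uses several known ideas. These are saturation against peaking (Esfandiari and Khalil, 1992), the disturbance observer of Chen (2004), the representation of polynomials by ridge functions (Pinkus, 2015), and averaging. Fast periodic gains are used for linear output feedback in Moreau and Aeyels (2004), and fast scheduling of inputs in Maheshwari et al. (2019). The need for $m$ states reflects the internal model principle (Francis and Wonham, 1976); see Natarajan and Weiss (2019) for regulators of minimal order. To our knowledge, the one-state replacement of nonlinear velocity feedback and the exact order $m+1$ are new.

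Section 2 formulates the problem. Section 3 removes the velocities, and Section 4 rejects the disturbances. Section 5 combines the two designs and proves minimality. Section 6 treats the ball-on-wheel system, and Section 7 concludes.

**Notation:** $|\cdot|$ is the Euclidean or induced norm, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. We write $g^\dagger\triangleq(g^\top g)^{-1}g^\top$. The mean of a $2\pi$-periodic function is $\langle\cdot\rangle$, and $v^\alpha$ is multi-index notation. A function of $(t,y)$ is *tame* if it is continuous and is bounded on $\mathbb R_+\times\mathbb B_r$ for every $r$. The function $\operatorname{sat}_b$ is smooth, bounded, 1-Lipschitz, equal to the identity on $[-b,b]$, and acts componentwise.

## 2. Preliminaries

### 2.1 Mechanical systems and tracking error

Consider the pH system
$$
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH+G(q)(u+d),\qquad H=\tfrac12p^\top M^{-1}(q)p+V(q),\tag{1}
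$$
where $q,p\in\mathbb R^n$ and $u\in\mathbb R^m$. The maps $M$, $V$, $G$ are smooth, $M\succ0$, and $\operatorname{rank}G=m\le n$. The disturbance is
$$
d=Ew,\qquad \dot w=Sw,\qquad w\in\mathbb R^s,\quad s\ge1,\tag{2}
$$
where $S=-S^\top$ and $(E,S)$ is observable. These matrices are known, and $w$ is not. Constant disturbances correspond to $S=0$, $E=I$, and $s=m$.

**Definition 1.** A trajectory $x^\star=(q^\star,p^\star)$ is *feasible* if it solves (1) on $\mathbb R_+$ with $d=0$ and a continuous input $u^\star$.

Fix a feasible trajectory. Set $\tilde q=q-q^\star$, $v=\dot q-\dot q^\star$, $\tilde x=(\tilde q,v)$, and $\tilde u=u-u^\star$. Then
$$
\dot{\tilde q}=v,\qquad \dot v=f(t,\tilde q,v)+g(t,\tilde q)(\tilde u+d),\tag{3}
$$
where $f(t,0,0)=0$ and $g$ is $M^{-1}G$ evaluated at $q^\star(t)+\tilde q$.

**Definition 2.** A map $\psi(t,y,v)$ is *regular* if
$$
\psi=\psi_0(t,y)+\psi_1(t,y,v)v,
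$$
where $\psi_0$, $\partial_y\psi_0$, $\psi_1$, and the first partial derivatives of $\psi_1$ in $(t,y,v)$ are tame.

By Hadamard's lemma, a $C^2$ map that is tame together with its derivatives up to order two is regular.

**Assumption 1.** The map $f$ is regular, and its derivatives in $\tilde x$ up to order two are tame. The maps $g$, $g^\dagger$, and all their derivatives up to order two are tame. The matrix $M(q^\star(t))$ is bounded.

**Remark 1.** Assumption 1 holds whenever $x^\star$ and $u^\star$ are bounded. Indeed, $f=f_0(q^\star+\tilde q,\dot q^\star+v)+gu^\star-\ddot q^\star$ for a smooth $f_0$. Only the first term depends on $v$, and the required time derivatives involve only $\dot q^\star$ and $\ddot q^\star$. The assumption also holds for every feasible trajectory if $M$ and $G$ are constant and the second and third derivatives of $V$ are bounded.

### 2.2 Exponential trackers

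A controller of order $\nu\ge0$ has the form
$$
\tilde u=k(t,\tilde q,z,v),\qquad \dot z=\phi(t,\tilde q,z,v),\qquad z\in\mathbb R^\nu,\tag{4}
$$
where $k$ and $\phi$ are regular, with $y=(\tilde q,z)$. It is *static* if $\nu=0$, and *velocity-free* if it does not depend on $v$.

**Definition 3.** Let $\Omega\subset\mathbb R^{2n+\nu}$ be a bounded neighborhood of the origin, $\lambda>0$, and $\bar w\ge0$. The controller (4) is an *$(\Omega,\lambda,\bar w)$-tracker* if there is $C\ge1$ with the following property. For each solution of (2) with $|w|\le\bar w$, the closed loop has a solution $(\tilde x,z)=(0,z_w(t))$ with $|z_w|\le C$, and $\xi\triangleq(\tilde x,z-z_w)$ satisfies
$$
|\xi(t)|\le Ce^{-\lambda(t-t_0)}|\xi(t_0)|\qquad\text{for all } t\ge t_0\ge0,\ \xi(t_0)\in\Omega.\tag{5}
$$
We call $z_w$ the *steady state*. The tracker is *nominal* if $\bar w=0$ and *robust* if $\bar w>0$.

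The following lemma is used in Sections 3 and 4.

**Lemma 1.** Let $\mathbb B_r\subset\Omega\subset\mathbb B_\rho$, with $0<r\le1$. Suppose that $F(t,\xi)$ is continuous and $L_F$-Lipschitz in $\xi$ on $\mathbb B_{C\rho+1}$, and that $\dot\xi=F(t,\xi)$ satisfies (5). For $0<\mu<\lambda$, there are $\delta_0,C_1>0$, depending only on $r,\rho,C,L_F,\lambda,\mu$, such that the following holds.

Let $\xi_0\in\Omega$ and $\dot\chi=F(t,\chi)+\omega(t)$ on $[t_0,t_f]$. Assume $e^{\mu(t-t_0)}|\omega(t)|\le\omega_1+\omega_2(t)$, with $\omega_1\ge0$ constant and $\omega_2\ge0$. If
$$
\Delta\triangleq|\chi(t_0)-\xi_0|+\omega_1+\int_{t_0}^{t_f}\omega_2\,dt\le\delta_0,
$$
then $e^{\mu(t-t_0)}|\chi(t)|\le C|\xi_0|+C_1\Delta$ on $[t_0,t_f]$.

*Proof.* Choose $T>0$ with $Ce^{-(\lambda-\mu)T}\le r/(2\rho)$. Set $c_0=(1+T)e^{(L_F+\mu)T}$ and $\delta_0=r/(2c_0)$. Let $t_j=t_0+jT$, let $\xi_j=\chi(t_j)$ for $j\ge1$, and let $b_j=e^{\mu jT}|\xi_j|$.

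Suppose that $\xi_j\in\Omega$ and $b_j\le\rho$, as is true for $j=0$. The unperturbed solution $\bar\xi$ with $\bar\xi(t_j)=\xi_j$ stays in $\mathbb B_{C\rho}$. As long as $|\chi-\bar\xi|\le1$ on $[t_j,t_{j+1}]\cap[t_0,t_f]$, Gronwall's inequality gives
$$
e^{\mu(t-t_0)}|\chi(t)-\bar\xi(t)|\le c_0\Delta\le r/2.
$$
Hence this bound holds on the whole of that interval, and
$$
e^{\mu(t-t_0)}|\chi(t)|\le Ce^{-(\lambda-\mu)(t-t_j)}b_j+c_0\Delta.
$$
If $t_{j+1}\le t_f$, we obtain $b_{j+1}\le\frac r{2\rho}b_j+c_0\Delta\le r$, which closes the induction. Since $r\le\rho$, the recursion also gives $b_j\le|\xi_0|+2c_0\Delta$. Take $C_1=(2C+1)c_0$. ∎

Saturated transients are estimated through
$$
\mathcal I(b,\ell)\triangleq\int_0^\infty\min\{e^{\mu t},be^{-\ell t}\}\,dt\le\min\Big\{\frac b\ell,\ \frac{e^\mu}{\sqrt\ell}+be^{-\sqrt\ell}\Big\},\qquad \ell\ge1.\tag{6}
$$
The second bound follows by splitting the integral at $\ell^{-1/2}$. Thus $\mathcal I\to0$ as $\ell\to\infty$ if $b$ grows at most polynomially in $\ell$.

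## 3. Tracking with one filter state in place of the velocities

This section removes the velocities from an arbitrary tracker. To this end, a scalar filter estimates the component of $v$ along a rapidly varying direction. Periodic gains then reproduce the original feedback on average. The next lemma provides the direction and the gains.

**Lemma 2.** For every integer $N\ge1$, there are smooth $2\pi$-periodic functions $a:\mathbb R\to\mathbb R^n$ and $\pi_\alpha:\mathbb R\to\mathbb R$ such that
$$
\big\langle\pi_\alpha\,(a^\top v)^{|\alpha|}\big\rangle=v^\alpha\qquad\text{for all } v\in\mathbb R^n,\ 1\le|\alpha|\le N.
$$

*Proof.* Take $a_i(\tau)=(\cos\tau)^{(N+1)^{i-1}}$. By uniqueness of expansions in base $N+1$, the functions $a^\beta$ with $|\beta|\le N$ are distinct powers of $\cos\tau$. They are therefore linearly independent. Choose $\pi_\alpha$ in their span with $\langle\pi_\alpha a^\alpha\rangle=\alpha!/|\alpha|!$ and $\langle\pi_\alpha a^\beta\rangle=0$ for $\beta\ne\alpha$. The multinomial theorem gives the claim. ∎

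Let $\varepsilon>0$ and $\tau=t/\varepsilon$, and let primes denote derivatives in $\tau$. Consider the filter with state $\zeta\in\mathbb R$ and output $\sigma$:
$$
\sigma=\frac{(a+a')^\top\tilde q-\zeta}{\varepsilon},\qquad \dot\zeta=\sigma+\frac{(a'+a'')^\top\tilde q}{\varepsilon}.\tag{7}
$$
Differentiation gives $\varepsilon\dot\sigma=(a+a')^\top v-\sigma$. Hence $\eta\triangleq\sigma-a^\top v$ satisfies
$$
\dot\eta=-\eta/\varepsilon-a^\top\dot v.\tag{8}
$$

**Theorem 1.** Consider (3) under Assumption 1, and let (4) be an $(\Omega,\lambda,\bar w)$-tracker of order $\nu$. Write $(k,\phi)=\psi_0+\psi_1v$, and fix $0<\mu<\lambda$ and $\bar z>0$. There are $N$, coefficients $\Gamma_\alpha(t,y)$, and a level $b$ such that, for all sufficiently small $\varepsilon$, the filter (7) together with
$$
\begin{bmatrix}\tilde u\\ \dot z\end{bmatrix}=\psi_0(t,y)+\sum_{1\le|\alpha|\le N}\Gamma_\alpha(t,y)\,\pi_\alpha(\tau)\,\operatorname{sat}_b(\sigma)^{|\alpha|}\tag{9}
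$$
is a velocity-free $(\Omega\times[-\bar z,\bar z],\mu,\bar w)$-tracker of order $\nu+1$. Its steady state is $(z_w,0)$.

*Proof.* *Step 1: parameters.* Take $r,\rho$ as in Lemma 1, and set $R=2C\rho+2$. Write the original closed loop as $\dot\xi=F(t,\xi)$. Then $F(t,0)=0$, and $F$ is Lipschitz on $\mathbb B_{R+1}$ uniformly in $t$ and $w$. Let $\delta_0,C_1$ be given by Lemma 1, and define
$$
\delta=\min\Big\{\frac{\delta_0}{2R},\frac1{4C_1}\Big\},\qquad \mathcal G=\begin{bmatrix}0&0\\ g&0\\0&I\end{bmatrix}.
$$

Replace $\psi_1(t,y,\cdot)$ by its tensor-product Bernstein polynomial on $[-R,R]^n$, and multiply by $v$. The result has the form $\sum_{1\le|\alpha|\le N}\Gamma_\alpha(t,y)v^\alpha$. Each $\Gamma_\alpha$ is a fixed linear combination of columns of $\psi_1$ at grid points. Thus $\Gamma_\alpha$ and its first derivatives are tame.

On the cube, $\psi_1$ is Lipschitz in $v$, uniformly in $t$ and $|y|\le R+C$. For a sufficiently large degree, we therefore have
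$$
\Lambda_1\triangleq\mathcal G\Big(\sum\Gamma_\alpha v^\alpha-\psi_1v\Big),\qquad |\Lambda_1|\le\delta|\xi|\quad\text{for }|\xi|\le R.
$$
Fix this degree, take $a$ and $\pi_\alpha$ from Lemma 2, and set $b=R\max|a|$. The new controller is regular, and $(\tilde x,z,\zeta)=(0,z_w,0)$ is a closed-loop solution.

Below, $c$ denotes constants independent of $\varepsilon$, $w$, $t_0$, $t_f$, and the admissible initial condition. Consider a solution starting in $\Omega\times[-\bar z,\bar z]$, and set $n_0=|(\xi(t_0),\zeta(t_0))|$. Let $[t_0,t_f]$ be any interval on which
$$
\mathcal N\triangleq\max_{[t_0,t_f]}e^{\mu(t-t_0)}|\xi(t)|\le R.
$$

*Step 2: averaging.* The new closed loop is $\dot\xi=F+\Lambda_1+\Lambda_2+\Lambda_3$, where
$$
\Lambda_2=\mathcal G\sum\Gamma_\alpha\big[\pi_\alpha(a^\top v)^{|\alpha|}-v^\alpha\big],\qquad
\Lambda_3=\mathcal G\sum\Gamma_\alpha\pi_\alpha\big[\operatorname{sat}_b(\sigma)^{|\alpha|}-(a^\top v)^{|\alpha|}\big].
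$$
Put $\bar\eta=\min\{1,|\eta|\}$. Since $\operatorname{sat}_b(a^\top v)=a^\top v$, we have $|\Lambda_3|\le c\bar\eta$. Also $|\Lambda_2|\le c|\xi|$. Hence
$$
|\dot v|\le c(|\xi|+\bar\eta),\qquad |\dot y|\le c.\tag{10}
$$

Let $\Psi(\tau,t,y,v)$ be the integral of $\Lambda_2$ over the fast time from $0$ to $\tau$, with $t,y,v$ frozen. By Lemma 2, $\Psi$ is a finite sum of terms $h(\tau)\mathcal G\Gamma_\alpha v^\beta$, with $h$ smooth and periodic and $|\beta|\ge1$. Thus
$$
|\Psi|+|\partial_t\Psi|+|\partial_y\Psi|\le c|v|,\qquad|\partial_v\Psi|\le c.
$$
Set $\chi=\xi-\varepsilon\Psi$. Then $|\chi-\xi|\le c\varepsilon|\xi|$, so $\chi\in\mathbb B_{R+1}$ for small $\varepsilon$. The term $\Lambda_2$ cancels in $\dot\chi$, and (10) gives
$$
\dot\chi=F(t,\chi)+\omega,\qquad|\omega|\le(\delta+c\varepsilon)|\xi|+c\bar\eta.\tag{11}
$$

*Step 3: the filter error.* By (8) and (10), the upper right derivative satisfies $D^+|\eta|\le-(1/\varepsilon-c)|\eta|+c|\xi|$. For small $\varepsilon$, it follows that
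$$
e^{\mu(t-t_0)}|\eta(t)|\le|\eta(t_0)|e^{-(t-t_0)/(2\varepsilon)}+c\varepsilon\mathcal N.\tag{12}
$$
By (7), $\varepsilon|\eta(t_0)|\le cn_0$. Let $\mathcal I_\varepsilon=\mathcal I(|\eta(t_0)|,1/(2\varepsilon))$. By (6), $\mathcal I_\varepsilon\le cn_0$. Moreover, $\mathcal I_\varepsilon\to0$ as $\varepsilon\to0$, uniformly over the admissible initial conditions.

*Step 4: conclusion.* By (11) and (12), the quantity in Lemma 1, with $\xi_0=\xi(t_0)$, satisfies
$$
\Delta\le(\delta+c\varepsilon)\mathcal N+c\,\mathcal I_\varepsilon.
$$
For small $\varepsilon$, this is at most $\delta_0$, and the lemma yields
$$
\mathcal N\le C|\xi_0|+C_1\Delta+c\varepsilon\mathcal N\le C|\xi_0|+\tfrac12\mathcal N+c\,\mathcal I_\varepsilon.
$$
Hence $\mathcal N\le2C|\xi_0|+c\,\mathcal I_\varepsilon\le2C\rho+1<R$ for small $\varepsilon$. This strict inequality and (12) show, by continuation, that the solution exists for all $t\ge t_0$ and that the estimates hold for every $t_f$.

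They also give $\mathcal N\le cn_0$. Finally, $\zeta=(a+a')^\top\tilde q-\varepsilon(\eta+a^\top v)$, so (12) gives $e^{\mu(t-t_0)}|\zeta(t)|\le cn_0$. ∎

**Remark 2.** The controller never forms a convergent estimate of $v$ in order to substitute it into (4). Its oscillating terms vanish on the desired trajectory. The price of the low order is fast periodic gains, and the filter amplifies measurement noise when $\varepsilon$ is small.

## 4. Robust tracking under matched disturbances

In this section, a nominal static tracker is made robust with $s$ states, using the velocities. We employ the disturbance observer of Chen (2004) with a saturated output.

For $\ell>0$, define
$$
Y=\int_0^\infty e^{-2\ell t}e^{-S^\top t}E^\top Ee^{-St}\,dt,\qquad L=\tfrac12Y^{-1}E^\top.\tag{13}
$$
Observability gives $Y\succ0$. Moreover, $Y$ is the unique solution of $(S+\ell I)^\top Y+Y(S+\ell I)=E^\top E$. Hence
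$$
(S-LE)^\top Y+Y(S-LE)=-2\ell Y.\tag{14}
$$
By Cramer's rule, $Y$ and $Y^{-1}$ are rational in $\ell$, so they grow at most polynomially for $\ell\ge1$. For constant disturbances, $L=\ell I$.

**Theorem 2.** Consider (3) under Assumption 1, and let $\tilde u=k_0(t,\tilde x)$ be a static $(\mathcal X,\lambda,0)$-tracker. Fix $0<\mu<\lambda$ and $\bar w,\bar z>0$, and set $b=|E|\bar w$. For all sufficiently large $\ell$, the controller
$$
\begin{aligned}
\hat w&=z+Lg^\dagger v,\qquad \tilde u=k_0(t,\tilde x)-\operatorname{sat}_b(E\hat w),\\
\dot z&=(S-LE)\hat w-L\big(g^\dagger f+\tilde u+\dot g^\dagger v\big),
\end{aligned}\tag{15}
$$
where $\dot g^\dagger\triangleq\partial_tg^\dagger+\sum_iv_i\partial_{\tilde q_i}g^\dagger$, is an $(\mathcal X\times\mathbb B_{\bar z},\mu,\bar w)$-tracker of order $s$. Its steady state is $z_w=w$.

*Proof.* The maps $\hat w$ and $\operatorname{sat}_b(E\hat w)$ have tame derivatives up to order two. The maps $g^\dagger f$ and $\dot g^\dagger v$ are regular by Assumption 1. Thus (15) is regular. Substitution shows that $(\tilde x,z)=(0,w)$ is a solution.

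By (3) and (15), the error $\tilde w=\hat w-w$ satisfies $\dot{\tilde w}=(S-LE)\tilde w$. By (14), there are $c$ and $j$, independent of $\ell\ge1$, such that
$$
|\tilde w(t)|\le c\,\ell^je^{-\ell(t-t_0)}|\xi(t_0)|\qquad\text{for }\xi(t_0)\in\mathcal X\times\mathbb B_{\bar z}.
$$

Let $\mathcal X\subset\mathbb B_\rho$. The error $\tilde x$ obeys the nominal closed loop perturbed by $\omega=\big(0,\,g(Ew-\operatorname{sat}_b(E\hat w))\big)$. While $|\tilde x|\le C\rho+2$, we have $|\omega|\le c\min\{1,|\tilde w|\}$. The quantity in Lemma 1 therefore satisfies
$$
\Delta\le c\,\mathcal I\big(c\,\ell^j|\xi(t_0)|,\ \ell-\mu\big).
$$
By (6), $\Delta\le\min\{\delta_0,1/C_1\}$ for large $\ell$, uniformly in the initial condition. Then
$$
e^{\mu(t-t_0)}|\tilde x(t)|\le C|\tilde x(t_0)|+C_1\Delta\le C\rho+1,
$$
and by continuation this holds for all $t\ge t_0$. For fixed $\ell$, (6) also bounds $\Delta$ by a multiple of $|\xi(t_0)|$. Since $z-w=\tilde w-Lg^\dagger v$, estimate (5) follows with rate $\mu$. ∎

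## 5. Robust tracking of minimal order without velocity measurements

We now combine Sections 3 and 4. The linearization of (3) is given by
$$
A(t)=\begin{bmatrix}0&I\\ \partial_{\tilde q}f(t,0,0)&\partial_vf(t,0,0)\end{bmatrix},\qquad B(t)=\begin{bmatrix}0\\ g(t,0)\end{bmatrix}.
$$

**Theorem 3.** Consider (1)–(2) with a feasible trajectory satisfying Assumption 1. The following statements are equivalent:

(i) There is a nominal tracker, of any order, possibly using the velocities.

(ii) There are $\gamma,\lambda>0$ and a $C^1$ matrix $W(t)\succ0$, with $W$, $W^{-1}$, and $\dot W$ bounded, such that
$$
AW+WA^\top-\dot W-\gamma BB^\top\preceq-2\lambda W.\tag{16}
$$

(iii) For every $\bar w>0$, there is a velocity-free tracker of order $s+1$ for the disturbances with $|w|\le\bar w$.

Every rate smaller than the rate in (i) or (ii) is attainable in (iii).

Moreover, suppose that a static $(\mathcal X,\lambda,0)$-tracker exists. Then, for all $0<\mu<\lambda$ and $\bar w,\bar z>0$, there is a velocity-free $(\mathcal X\times\mathbb B_{\bar z},\mu,\bar w)$-tracker of order $s+1$, with steady state $(w,0)$.

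*Proof.* For the last assertion, apply Theorem 2 with a rate in $(\mu,\lambda)$, and then apply Theorem 1 to (15).

(i)⇒(ii). Let $\mathcal A(t)$ be the closed-loop Jacobian along the steady state for $w=0$, and let $\Phi$ be its transition matrix. The matrix $\mathcal A$ is bounded and continuous. Since $\tilde u=0$ along the steady state, the first $2n$ rows of $\mathcal A$ are $[A+BK_1,\ BK_2]$, with $K_1,K_2$ bounded. Differentiating the flow at $\xi(t_0)=0$ and using (5) gives
$$
|\Phi(t,t_0)|\le Ce^{-\lambda(t-t_0)}.\tag{17}
$$
For $0<\mu<\lambda$, let $\Phi_\mu(t,t')=e^{\mu(t-t')}\Phi(t,t')$ and
$$
\mathcal W(t)=\Phi_\mu(t,0)\Phi_\mu(t,0)^\top+\int_0^t\Phi_\mu(t,t')\Phi_\mu(t,t')^\top dt'.
$$
This matrix is bounded by (17). It is uniformly positive definite, because $\Phi_\mu(t,t')^{-1}$ is bounded for $0\le t-t'\le1$. It solves $\dot{\mathcal W}=\mathcal A\mathcal W+\mathcal W\mathcal A^\top+2\mu\mathcal W+I$. Its upper left $2n\times2n$ block $W$ therefore satisfies
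$$
\dot W=AW+WA^\top+2\mu W+BZ+Z^\top B^\top+I,
$$
where $Z=[K_1,K_2]\,\mathcal W\,[I,0]^\top$ is bounded. We have
$$
BZ+Z^\top B^\top\succeq-\gamma BB^\top-\gamma^{-1}Z^\top Z.\tag{18}
$$
Taking $\gamma>\sup|Z|^2$ gives (16) with rate $\mu$.

(ii)⇒(iii). The feedback $k_0=-\frac\gamma2B^\top W^{-1}\tilde x$ is regular. With $d=0$, the function $U=\tilde x^\top W^{-1}\tilde x$ satisfies $\dot U\le-2\lambda U+O(|\tilde x|^3)$, uniformly in $t$. Hence, for any rate below $\lambda$, $k_0$ is a static nominal tracker on a small ball. The last assertion of the theorem gives (iii).

(iii)⇒(i) is immediate. ∎

**Remark 3.** The equivalence of (i) and (ii) is a form of standard linear theory; see Rotea and Khargonekar (1988), and compare (16) with Manchester and Slotine (2017). The contribution is the order in (iii), together with the preserved region and rate. If $\bar z\ge\bar w$, the controller can be initialized at zero.

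The next theorem shows that this order cannot be reduced for any system or trajectory under consideration.

**Theorem 4.** Under Assumption 1, every robust velocity-free tracker has order at least $s+1$. In particular, constant matched disturbances require at least $m+1$ states.

*Proof.* Let $\tilde u=k(t,\tilde q,z)$, $\dot z=\phi(t,\tilde q,z)$ be such a tracker, of order $\nu$. Let $\varphi_{t,t_0}$ be the flow of $\dot z=\phi(t,0,z)$. Since $g$ is injective, each steady state satisfies
$$
z_w(t)=\varphi_{t,0}(z_w(0)),\qquad k(t,0,z_w(t))=-Ew(t).
$$
By observability, there are times $\tau_1,\dots,\tau_s\ge0$ and matrices $O_i$ with $\sum_iO_iEe^{S\tau_i}=I$. Define
$$
\Xi_t(z)=-e^{-St}\sum_iO_i\,k\big(t+\tau_i,0,\varphi_{t+\tau_i,t}(z)\big).
$$
This map is $C^1$ on an open set containing all the points $z_w(t)$, and
$$
\Xi_t(z_w(t))=w(0),\qquad|D\Xi_t(z_w(t))|\le c.\tag{19}
$$
The bound is uniform in $t$, because $e^{-St}$ is orthogonal and $\partial_zk$, $\partial_z\phi$ are bounded along the steady states.

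By (19), $\Xi_0$ maps $\mathcal Z=\{z_w(0):|w|\le\bar w\}$ onto the ball $\mathbb B_{\bar w}\subset\mathbb R^s$. A $C^1$ image of a subset of $\mathbb R^\nu$ is null in $\mathbb R^s$ when $\nu<s$. Hence $\nu\ge s$.

Suppose that $\nu=s$. Let $\mathcal Z_1\subset\mathcal Z$ be the subset where $D\Xi_0$ is invertible. By Sard's theorem, $\Xi_0(\mathcal Z\setminus\mathcal Z_1)$ is null. Since $C^1$ maps between spaces of equal dimension preserve null sets, $\mathcal Z_1$ is not null. By the Lebesgue density theorem, some $z^\circ=z_w(0)\in\mathcal Z_1$ is a density point of the closure of $\mathcal Z_1$.

For each $t$, the $C^1$ map $\Xi_t\circ\varphi_{t,0}-\Xi_0$ vanishes on this closure near $z^\circ$, by (19) and continuity. Its derivative at the density point is therefore zero:
$$
D\Xi_t(z_w(t))\,D\varphi_{t,0}(z^\circ)=D\Xi_0(z^\circ).
$$
Together with (19), this gives
$$
\inf_{t\ge0}|\det D\varphi_{t,0}(z^\circ)|>0.\tag{20}
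$$

In the coordinates $(q,p,z)$, the divergence of the closed loop is $\operatorname{tr}\partial_z\phi$. Indeed, the Hamiltonian vector field has zero divergence, and the applied force does not depend on $p$. By Liouville's formula, the transition matrix along $(x^\star,z_w)$ has determinant $\det D\varphi_{t,0}(z^\circ)$ in these coordinates. In the coordinates $\xi$, this becomes
$$
\det\Phi(t,0)=\frac{\det M(q^\star(0))}{\det M(q^\star(t))}\det D\varphi_{t,0}(z^\circ).
$$
By (20) and Assumption 1, the right-hand side stays away from zero. However, (5) implies $\Phi(t,0)\to0$, as in (17). This is a contradiction. ∎

The following subsections apply these results to three classes of systems.

### 5.1 Systems with constant inertia and input matrices

Let $M$ and $G$ be constant, so that $B$ is constant. Define $\Pi=I-GG^\dagger$ and
$$
\bar A(q)=\begin{bmatrix}0&I\\-M^{-1}\Pi\nabla^2V(q)&0\end{bmatrix}.
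$$
For a set $Q\subseteq\mathbb R^n$, consider the following conditions:

- **C1.** $\Pi\nabla^2V$ is bounded on $Q$.
- **C2.** There are a constant matrix $W\succ0$ and $\gamma,\lambda>0$ such that $\bar A(q)W+W\bar A(q)^\top-\gamma BB^\top\preceq-2\lambda W$ for all $q\in Q$.

Set $K=-\frac\gamma2B^\top W^{-1}$. When $Q=\mathbb R^n$, the design needs neither saturation nor Assumption 1.

**Proposition 1.** Let $M$ and $G$ be constant, and suppose that C1 and C2 hold on $\mathbb R^n$. Take $L$ from (13) with $\ell=\lambda$, and use $a_i(\tau)=\sqrt2\cos(i\tau)$ in (7). For $0<\mu<\lambda$ and all sufficiently small $\varepsilon$, the controller of order $s+1$ given by (7) and
$$
\begin{aligned}
&\hat v=a(\tau)\sigma,\qquad \hat x=(\tilde q,\hat v),\qquad \hat w=z+LG^\dagger M\hat v,\\
&u=G^\dagger\big(\nabla V(q)+M\ddot q^\star\big)+K\hat x-E\hat w,\qquad \dot z=S\hat w-LK\hat x
\end{aligned}\tag{21}
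$$
makes the closed loop globally contractive with rate $\mu$. In particular, $(\tilde x,z-w,\zeta)$ converges to zero exponentially from every initial condition. The same gains serve all feasible trajectories and all solutions of (2).

*Proof.* Feasibility gives $\Pi(M\ddot q^\star+\nabla V(q^\star))=0$. Hence
$$
M\dot v=-\Pi\big(\nabla V(q)-\nabla V(q^\star)\big)+G\big(K\hat x-E(\hat w-w)\big).
$$
First replace $\hat v$ by $v$. Since $G^\dagger\Pi=0$, the Jacobian in the coordinates $(\tilde x,\hat w-w)$ is
$$
\begin{bmatrix}\bar A(q)+BK&-BE\\0&S-LE\end{bmatrix}.
$$
Fix $\lambda_1\in(\mu,\lambda)$. By C2 and (14), this system contracts with rate $\lambda_1$ in the metric $\operatorname{diag}(W^{-1},\kappa Y)$ for large $\kappa$. Write it as $\dot\xi=F(t,\xi)$, with $\xi=(\tilde x,z-w)$. The change of coordinates is constant and linear. Thus $\mathcal A=\partial_\xi F$ is bounded, and $X\mathcal A+\mathcal A^\top X\preceq-2\lambda_1X$ for a constant $X\succ0$.

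The actual closed loop consists of (8) and
$$
\dot\xi=F(t,\xi)+\mathcal D\big((aa^\top-I)v+a\eta\big),
$$
with a constant matrix $\mathcal D$. Since $\langle aa^\top\rangle=I$, the matrix $\Psi(\tau)=\mathcal D\int_0^\tau(aa^\top-I)\,d\tau'$ is periodic. Set $\chi=\xi-\varepsilon\Psi v$. For small $\varepsilon$, the map $(\xi,\zeta)\mapsto(\chi,\eta)$ is linear, periodic, and invertible, and
$$
\dot\chi=F(t,\xi)+\mathcal Da\eta-\varepsilon\Psi\dot v.
$$
The variations $\delta\chi,\delta\eta$ therefore satisfy
$$
\delta\dot\chi=\mathcal A\,\delta\chi+O(\varepsilon|\delta\chi|+|\delta\eta|),\qquad \delta\dot\eta=-\delta\eta/\varepsilon+O(|\delta\chi|+|\delta\eta|).
$$
The constants are independent of $\varepsilon$, the state, $x^\star$, and $w$. For $U=\delta\chi^\top X\delta\chi+\delta\eta^2$, Young's inequality gives $\dot U\le-2\mu U$ when $\varepsilon$ is small.

The closed loop is globally Lipschitz. Integrating the variational estimate along segments of initial conditions shows that any two solutions approach each other with rate $\mu$. Finally, $(\xi,\zeta)=0$ is a solution. ∎

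We next compare with Theorem 4 of Javanmardi et al. (2023). Under its matching equations, the undisturbed closed loop is $\dot\theta=P_3\nabla_\theta H_d(\theta,t)$, where $\theta$ collects $q$, $p$, and the $2m$ controller states. That theorem assumes that $P_3$ is constant and Hurwitz, and that $0\prec\alpha_3I\prec\nabla^2_\theta H_d\prec\beta_3I$ on a set $D_3$. With $\kappa=1-\alpha_3/\beta_3$, it also assumes that
$$
\begin{bmatrix}P_3&\kappa P_3P_3^\top\\-(\kappa+\varepsilon_3)I&-P_3^\top\end{bmatrix}
$$
has no imaginary eigenvalues for some $\varepsilon_3>0$.

**Proposition 2.** These hypotheses imply C1 and C2 on the projection $Q$ of $D_3$ onto the position space.

*Proof.* The first step follows Yaghmaei and Yazdanpanah (2017). By the bounded real lemma (Zhou et al., 1996, Chapter 13), the two spectral conditions give $X\succeq0$ with
$$
P_3^\top X+XP_3+\kappa XP_3P_3^\top X+(\kappa+\varepsilon_3)I=0.
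$$
This equation forces $X\succ0$. On $D_3$, write $\nabla^2_\theta H_d=\beta_3(I-\Theta)$, with $0\prec\Theta\prec\kappa I$. The bounded Jacobian $J=P_3\nabla_\theta^2H_d$ satisfies
$$
XJ+J^\top X\preceq\beta_3\big(XP_3+P_3^\top X+\kappa XP_3P_3^\top X+\kappa^{-1}\Theta^2\big)\preceq-\beta_3\varepsilon_3I\preceq-2\lambda'X
$$
for some $\lambda'>0$.

Change coordinates from $p$ to $\dot q$, keeping the names $J$ and $X$. The plant rows of $J$ have the form $[\bar A(q)+BK_1,\ BK_2]$. The matrix $[0,\ G^\dagger M]$ annihilates $\bar A$ and is a left inverse of $B$. Hence $K_1$, $K_2$, and $\bar A$ are bounded, which proves C1.

Let $W$ be the upper left $2n\times2n$ block of $X^{-1}$. The corresponding block of $JX^{-1}+X^{-1}J^\top\preceq-2\lambda'X^{-1}$ is
$$
\bar AW+W\bar A^\top+BZ+Z^\top B^\top\preceq-2\lambda'W,
$$
with $Z$ bounded. By (18), C2 holds for any $\lambda\in(0,\lambda')$ and sufficiently large $\gamma$. ∎

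**Remark 4.** If $D_3$ is the whole space, Proposition 1 recovers the global conclusion of Javanmardi et al. (2023) with $m+1$ states instead of $2m$.

Otherwise, the metric $X$ certifies the tubes $(\theta-\theta^\star)^\top X(\theta-\theta^\star)\le c$ about the closed-loop reference $\theta^\star$ that lie in $D_3$. Such a tube projects onto $\mathcal X=\{\tilde x^\top W^{-1}\tilde x\le c\}$. Suppose that Assumption 1 holds. Integrating C2 along the segment from $q^\star$ to $q$ shows that $u=G^\dagger(\nabla V(q)+M\ddot q^\star)+K\tilde x$ is a static $(\mathcal X,\lambda,0)$-tracker. Theorem 3 then recovers the whole of $\mathcal X$, with any rate below $\lambda'$.

### 5.2 Fully actuated systems

**Corollary 1.** Let $m=n$, and let Assumption 1 hold. For every bounded neighborhood $\mathcal X$ of the origin and all $\mu,\bar w,\bar z>0$, there is a velocity-free $(\mathcal X\times\mathbb B_{\bar z},\mu,\bar w)$-tracker of order $s+1$.

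*Proof.* For $\lambda>\mu$, the feedback $k_0=-g^{-1}(f+3\lambda v+2\lambda^2\tilde q)$ is a static $(\mathcal X,\lambda,0)$-tracker. Apply Theorem 3. ∎

### 5.3 Systems with one unactuated degree of freedom

Let $M$ and $G$ be constant, with $m=n-1$. Let $G^\perp$ be a unit row vector with $G^\perp G=0$, and define
$$
h(t)=G^\perp\nabla^2V(q^\star(t))M^{-1}G.
$$

**Proposition 3.** Suppose that Assumption 1 holds and that $\nabla^2V(q^\star(t))$ is uniformly continuous in $t$. The statements of Theorem 3 hold if and only if there are $T,c_1>0$ such that
$$
\int_t^{t+T}|h(t')|\,dt'\ge c_1\qquad\text{for all }t\ge0.\tag{22}
$$
In that case, every rate is attainable locally.

*Proof.* Set $y=G^\perp M\tilde q$ and $\vartheta=G^\dagger M\tilde q$. After a bounded linear position feedback, the linearization is
$$
\ddot y=-h_0(t)y-h(t)\vartheta,\qquad\ddot\vartheta=u_0,\tag{23}
$$
where $u_0$ is the new input. Both $h_0$ and $h$ are bounded and uniformly continuous.

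*Necessity.* By (16), a linear feedback makes (23) satisfy an estimate of the form (17). Choose $T$ with $Ce^{-\lambda T}\le1/2$. The transition matrix of $\ddot y=-h_0y$ over $[t,t+T]$ has determinant one. It therefore maps some unit vector to a vector of norm at least one. Start the closed loop at time $t$ from this vector, with $\vartheta=\dot\vartheta=0$. Since $|\vartheta|\le C$, variation of constants gives
$$
\tfrac12\ge|(y,\dot y)(t+T)|\ge1-c\int_t^{t+T}|h|\,dt',
$$
with $c$ independent of $t$. This proves (22).

*Sufficiency.* We show that the controllability Gramian of (23) on $[t,t+T]$ is uniformly positive definite. The adjoint system is equivalent to
$$
\ddot p_y=-h_0p_y,\qquad\ddot p_\vartheta=-h^\top p_y,
$$
with output $p_\vartheta$. If the claim fails, there are intervals of length $T$ and adjoint solutions with unit initial data whose outputs tend to zero in $L^2$.

Translate these intervals to $[0,T]$. By the Arzelà–Ascoli theorem, a subsequence of the coefficients and solutions converges uniformly. The limit is a nonzero solution with $p_\vartheta\equiv0$, and the limiting coefficient $\bar h$ is not identically zero, by (22). Since $\bar h^\top p_y\equiv0$, the scalar $p_y$ vanishes on an interval. By uniqueness, $p_y\equiv0$, a contradiction.

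A bounded continuous linear system with such a Gramian can be stabilized at any prescribed exponential rate by a bounded continuous gain (Rugh, 1996, Chapter 14). The proof of (i)⇒(ii) in Theorem 3 uses only the linear closed loop. It therefore gives (16) with any rate. ∎

## 6. Example

Consider the ball-on-wheel system of Javanmardi et al. (2023), for which
$$
M=\begin{bmatrix}m_1&m_2\\m_2&m_3\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix},\qquad V=m_4\cos q_1,
$$
with $m_2\ne0$ and $m_4>0$. Let $q_1^\star$ be a $C^3$ function whose first three derivatives are bounded. Integrating $m_1\ddot q_1^\star+m_2\ddot q_2^\star=m_4\sin q_1^\star$ gives a feasible trajectory, and Assumption 1 holds by Remark 1.

**Proposition 4.** A tracker for this trajectory exists if and only if (22) holds with $h$ replaced by $\cos q_1^\star$. In that case, tracking is semiglobal: for every bounded neighborhood $\mathcal X$ of the origin and all $\bar w,\bar z>0$, there is a velocity-free $(\mathcal X\times\mathbb B_{\bar z},\mu,\bar w)$-tracker of order $s+1$, for some $\mu>0$.

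*Proof.* Here $h=m_2m_4\cos q_1^\star/\det M$, so the first claim follows from Proposition 3. For the second, by Theorem 3, it suffices to construct a static nominal tracker on $\mathcal X$. We use a low-gain design.

Define
$$
h_1=m_4\cos q_1^\star,\qquad \dot h_2=-h_1^2h_2-1,\quad h_2(0)=0,\qquad h_3=-h_1h_2.
$$
By (22) and the Cauchy–Schwarz inequality, $h_2$ is bounded. Thus $h_3$ and its first three derivatives are bounded, and $h_1h_3=1+\dot h_2$.

Set $y=m_1\tilde q_1+m_2\tilde q_2$, so that $\ddot y=m_4(\sin(q_1^\star+\tilde q_1)-\sin q_1^\star)$. For small $\epsilon>0$, let $e_s=\epsilon y+\dot y$. Since $m_2\neq0$, a regular static feedback assigns
$$
\dot v_1=-v_1-\tilde q_1-\epsilon(\ddot h_3+\dot h_3+h_3)e_s.
$$
Introduce
$$
x_a=(\epsilon y,\ \dot y+\epsilon h_2e_s),\qquad x_b=(\tilde q_1+\epsilon h_3e_s,\ v_1+\epsilon\dot h_3e_s).
$$
The first two derivatives of the sine are bounded. Therefore,
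$$
\ddot y=-\epsilon(1+\dot h_2)e_s+O(|x_b|+\epsilon^2|x_a|^2),\qquad \dot e_s=O(\epsilon|x_a|+|x_b|).
$$
With $A_0=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}$, it follows that
$$
\dot x_a=\epsilon A_0x_a+O\big(|x_b|+\epsilon^2|x_a|(1+|x_a|)\big),\qquad \dot x_b=A_0x_b+O\big(\epsilon|x_b|+\epsilon^2|x_a|\big).
$$
These bounds are uniform in the state, in $t$, and in small $\epsilon$.

The eigenvalues of $A_0$ are distinct, with real part $-1/2$. Choose a norm with $\|e^{A_0t}\|\le e^{-t/2}$, and let $c>0$ bound the implied constants in this norm. Set $U=\|x_a\|+4c\|x_b\|$. There is $R$, independent of $t$ and $\epsilon\le1$, such that $U<R$ on $\mathcal X$. On $\{U\le R\}$,
$$
D^+U\le-\Big(\frac\epsilon2-c(1+R+4c)\epsilon^2\Big)\|x_a\|-c(1-4c\epsilon)\|x_b\|\le-\frac\epsilon4U
$$
for small $\epsilon$. For fixed $\epsilon$, $U$ is equivalent to $|\tilde x|$ uniformly in $t$. The feedback is thus a static $(\mathcal X,\epsilon/4,0)$-tracker. ∎

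The reference $q_1^\star=2.5\sin4t$ is simulated in Javanmardi et al. (2023), but their Theorem 4 does not cover it. Indeed, this reference crosses $q_1=\pi/2$. There, the row of the closed-loop Jacobian corresponding to $\dot p_1=m_4\sin q_1$ vanishes, whereas $P_3\nabla^2_\theta H_d$ is nonsingular on $D_3$.

For this reference, $\cos q_1^\star$ is periodic and not identically zero. Proposition 4 therefore gives semiglobal exponential tracking under constant disturbances with two controller states. By Theorem 4, one state is insufficient.

## 7. Conclusion

For mechanical systems without dissipation, with a known model and a trajectory satisfying Assumption 1, robust exponential tracking from positions is possible whenever nominal exponential tracking is possible. Among regular time-varying controllers, the least order is $m+1$ for constant matched disturbances and $s+1$ for the exosystem (2). The result holds on every bounded region of exponential convergence of a static state feedback. It is global for constant inertia and input matrices when C1 and C2 hold everywhere. The controllers use fast periodic gains and do not assign a pH structure to the closed loop.
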